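# Adaptive Metropolis Does Not Collapse: Polynomial-time Stochastic Approximation with State-dependent Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time analyses of stochastic approximation with state-dependent Markov data usually assume that all the kernels the algorithm may use mix at a common rate. We remove this assumption for a classical instance, the Adaptive Metropolis algorithm, run without regularization, projections or a fixed proposal component. For targets that satisfy a Poincaré inequality and whose log-density has a polynomially growing gradient, we prove almost sure convergence in every dimension. For this class, this answers Vihola's question of whether the algorithm can collapse.

With a jittered or sufficiently small proposal scale, we show that $\tilde{\mathcal O}(1/\epsilon)$ density evaluations give squared error $\epsilon$. The hidden factor is polynomial in the dimension and in the conditioning of the target in its best, unknown, affine coordinates. It is only polylogarithmic in the degeneracy of the initial covariance. The main tool is a perturbation bound for hitting probabilities that involves no mixing time.

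## 1 Introduction

This paper concerns the stochastic optimization problem

$$
\min_{\theta=(m,\Sigma)\in\Theta} f(\theta)=\mathbb E[F(\theta;x)],\qquad F(\theta;x)=\tfrac12\log\det\Sigma+\tfrac12(x-m)^\top\Sigma^{-1}(x-m). \tag{1}
$$

Here (i) $x$ has a density $\pi$ on $\mathbb R^d$ that can be evaluated up to a constant, (ii) $f$ is nonconvex, and (iii) $\Theta=\{(m,\Sigma):\Sigma\succ0\}$. The minimizer $(m_*,\Sigma_*)$ consists of the mean and covariance of $\pi$. Independent samples are not available. The Adaptive Metropolis (AM) algorithm [HST01] generates each data point by one random-walk Metropolis step shaped by the current iterate $\Sigma_k$, and then takes a one-sample natural-gradient step on (1). Its data therefore follow a state-dependent Markov kernel $P_{\Sigma_k}$.

Roy, Balasubramanian and Ghadimi [RBG22] obtained oracle complexity bounds for a one-sample method with state-dependent Markov data. They closed by asking for algorithms that adapt to the dependence in the data and thereby achieve better bounds. Their analysis rests on the conditions of [AMP05], which give one mixing rate for a compact set of parameters. Such an analysis charges the algorithm for the slowest kernel it might use, so it cannot show a gain from moving to faster kernels.

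AM, the main example in [AMP05], exists for exactly that gain. Its kernels become arbitrarily slow near the boundary of $\Theta$, and existing multivariate convergence proofs modify the algorithm to keep it away from such kernels. Vihola [Vih11] asked whether the unmodified algorithm can collapse onto the boundary.

For a broad class of targets we show that it cannot, and we bound its running time. The proof controls the data *before* anything is known about mixing. In place of the Poisson equation we use discounted hitting probabilities. Reversibility makes these Lipschitz in $\log\Sigma$, with a constant that is only polylogarithmic in the time horizon.

### 1.1 Motivating Example

Let $\pi(x)\propto e^{-U_0(Ax)}$ with $I\preceq\nabla^2U_0\preceq\kappa I$. The matrix $A$ is unknown, and its extreme singular values are $1$ and $\chi\gg1$. Posteriors with nearly collinear parameters often have this form.

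Start at the mode with the conservative choice $\Sigma_0=\chi^{-2}I$ and a proposal scale of at most one. A linear test function shows that $P_{\Sigma_0}$ has relaxation time at least $\chi^2/\kappa$. A bound based on a common mixing rate thus grows polynomially in $\chi$. Our bound is polynomial in $d$, $\kappa$ and $\log\chi$.

### 1.2 Preliminaries and Main Contributions

One oracle call is one evaluation of the unnormalized density, and AM makes one call per iteration. We measure the error of $\theta=(m,\Sigma)$ by the affine-invariant criterion

$$
V(\theta)=\|\Sigma_*^{-1/2}(m-m_*)\|^2+\|\Sigma_*^{-1/2}\Sigma\,\Sigma_*^{-1/2}-I\|_F^2 .
$$

We write $\pi(g)=\int g\pi$, and $\|\cdot\|$ denotes the Euclidean or operator norm. Covariances are compared in the Thompson metric $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|$.

Our **main contributions** are the following.

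- Theorem 2.1 gives a polynomial oracle complexity for optimization, integration and sampling by AM when the proposal scale is jittered or small. The jittered version needs no tuning. We know of no earlier polynomial-time guarantee for AM.
- Theorem 2.2 proves almost sure convergence of unmodified AM in every dimension, for every scale and every initialization.
- Theorem 2.3 gives a polynomial bound at the textbook scale $2.38/\sqrt d$ for targets that are well conditioned in some affine coordinates, provided the initial guess has polynomial weight.

| Work | Safeguard | Targets | Law of large numbers | Polynomial time |
|---|---|---|---|---|
| [HST01] | adds $\varepsilon I$ | bounded support | ✓ | ✗ |
| [AM06] | reprojections | light tails, regular contours | ✓ | ✗ |
| [SV10] | adds $\varepsilon I$ | light tails, regular contours | ✓ | ✗ |
| [Vih11] | fixed proposal component | light tails, regular contours | ✓ | ✗ |
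| [Vih11] | none | Laplace, $d=1$ | ✓ | ✗ |
| **This paper** | none | Assumption 2.1 | ✓ | ✓ (Theorems 2.1, 2.3) |

*Table 1: Guarantees for Adaptive Metropolis.*

### 1.3 Related Work

**Stochastic Approximation with State-dependent Data.** The conditions of [AMP05] underlie [RBG22]. Recent finite-time results likewise assume uniform geometric ergodicity [LLZ26] or uniformly bounded hitting times [SBM26]. The gap between convergence and efficiency for single-trajectory adaptive samplers is discussed in [FJK+14], which analyzes a different algorithm on three states.

**Adaptive Metropolis and Preconditioning.** The closest work is [Vih11]. Besides the results in Table 1, it shows that the covariance grows when the target is flat, and it rules out collapse in dimension one when $\log\pi$ is uniformly continuous. Our Lemma A.4 uses the same growth mechanism.

Random-walk Metropolis with a fixed proposal is analyzed in [ALPW24], and fixed preconditioners in [HL25]. For log-concave targets, purpose-built multistage algorithms learn a good affine map in polynomial time [LV07]. We analyze AM itself and do not assume log-concavity.

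**Techniques.** Entropy dissipation has been used to study chains that have not mixed [BCE+22, LMR+24], and one step of Lemma 2.1 is of this kind. We also use the log-determinant potential of [LW82], the frozen-kernel coupling of [RR07], and weak Poincaré inequalities [RW01].

## 2 Main Results

### 2.1 Methodology

Given $s>0$, the proposal scales are either *fixed*, meaning $s_k=s$, or *jittered*, meaning independent and uniform on $(0,s)$.

> **Algorithm 1: Adaptive Metropolis**
>
> **Input:** $x_0\in\mathbb R^d$, $\Sigma_0\succ0$, $s>0$, an integer $k_0\ge0$, and $\eta_k=1/(k+1)$.
>
> Set $(x_k,m_k,\Sigma_k)=(x_0,x_0,\Sigma_0)$ for $k\le k_0$. **For** $k=k_0,\dots,N-1$:
>
> 1. Draw $z_{k+1}\sim\mathcal N(0,I)$ and $\upsilon_{k+1}\sim\mathrm{Unif}(0,1)$. Put $y=x_k+s_{k+1}\Sigma_k^{1/2}z_{k+1}$.
> 2. Set $x_{k+1}=y$ if $\upsilon_{k+1}\le\pi(y)/\pi(x_k)$, and $x_{k+1}=x_k$ otherwise.
> 3. With $\Delta_{k+1}=x_{k+1}-m_k$, set
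> $$m_{k+1}=m_k+\eta_{k+1}\Delta_{k+1},\qquad \Sigma_{k+1}=(1-\eta_{k+1})\Sigma_k+\eta_{k+1}\Delta_{k+1}\Delta_{k+1}^\top .$$
>
> **Output:** $\theta_N=(m_N,\Sigma_N)$ and $x_0,\dots,x_N$.

With fixed scales and $k_0=0$, this is the unconstrained algorithm of [Vih11] with the classical weights. A positive $k_0$ gives more weight to the initial guess and is used only in Section 2.4.

### 2.2 Assumptions

**Assumption 2.1.** There is an invertible affine change of coordinates after which the normalized density $\pi=e^{-U}$ has mean zero and satisfies the following.

(a) $\operatorname{Var}_\pi(g)\le\pi(\|\nabla g\|^2)$ for all locally Lipschitz $g\in L^2(\pi)$.

(b) $U:\mathbb R^d\to\mathbb R$ is locally Lipschitz, and $\|\nabla U(x)\|\le\kappa(1+\|x\|)^\gamma$ almost everywhere, for some $\kappa,\gamma\ge0$.

The constant one in (a) only fixes the unit of length. A Poincaré inequality holds for all log-concave densities, and whenever $\langle x,\nabla U(x)\rangle\ge c\|x\|$ outside a ball [BBCG08]. The assumption therefore covers $\pi\propto\exp(-x_1^2-x_1^2x_2^2-x_2^2)$, for which random-walk Metropolis is not geometrically ergodic [RT96].

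The algorithm does not know the coordinates of Assumption 2.1. Its law is affine equivariant, so we may work in them, and **all norms and traces below refer to these coordinates**. For $N\ge2$ define

$$
Q=3+d+\kappa+s+\|x_0\|+\|\Sigma_0\|+\log_+\|\Sigma_0^{-1}\|+\log_+(1/s)+\log N .
$$

Constants $c,C,C_0,C_1,\dots$ depend only on $\gamma$. The values of $c$ and $C$ may change from line to line.

### 2.3 The Undelayed Algorithm

Define

$$
\mathrm{Err}_N=\mathbb E\min\{1,V(\theta_N)\}+\|\mathrm{Law}(x_N)-\pi\|_{TV}+\sup_g\mathbb E\Big\|\frac1{N+1}\sum_{k=0}^Ng(x_k)-\pi(g)\Big\|^2,
$$

where $g$ ranges over measurable maps into a Euclidean unit ball.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $k_0=0$. Suppose that the scales are (a) jittered, with any $s>0$, or (b) fixed, with $s\le Q^{-C_1}$. Then*

$$
\mathrm{Err}_N\le\frac{(Q+1/s)^{C_2}}{N}.
$$

**Theorem 2.2.** *Let Assumption 2.1 hold and let $k_0=0$. Let $x_0$, $\Sigma_0\succ0$ and $s>0$ be arbitrary, with fixed or jittered scales. Then $\mathrm{Err}_N\le(Q+1/s)^{C_2d}/N$. Moreover, for every measurable $g$ of polynomial growth, almost surely*

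$$
m_N\to m_*,\qquad\Sigma_N\to\Sigma_*,\qquad\frac1{N+1}\sum_{k=0}^Ng(x_k)\to\pi(g).
$$

**Remark 1.** Since $Q$ is logarithmic in $N$, Theorem 2.1 gives $\mathrm{Err}_N\le\epsilon$ after $\tilde{\mathcal O}(1/\epsilon)$ oracle calls. An exponentially small $\Sigma_0$ costs only a polynomial factor. The dependence on $\|\Sigma_0\|$ cannot be made logarithmic, because $\Sigma_N\succeq\Sigma_0/(N+1)$.

**Remark 2.** Theorem 2.1 also applies to general constrained nonconvex problems. Let $f$ be $\beta$-smooth on a compact convex set, with $\nabla f(\vartheta)=\pi_\vartheta(H(\vartheta,\cdot))$ and $\|H\|\le1$. Suppose each $\pi_\vartheta$ can be evaluated up to a constant and satisfies Assumption 2.1 in its own coordinates, with a common $\gamma$ and a common bound on $Q$. A projected step $\vartheta^+=\Pi(\vartheta-z/\beta)$ bounds the squared gradient mapping at $\vartheta$ by

$$
8\beta\big(f(\vartheta)-f(\vartheta^+)\big)+10\|z-\nabla f(\vartheta)\|^2 .
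$$

Estimate each $z$ by a fresh jittered run. After $\tilde{\mathcal O}(\epsilon^{-2})$ calls in total, a uniformly chosen iterate has expected squared gradient mapping at most $\epsilon$. No uniform drift condition is needed.

The proofs rest on the next lemma. Let $q_\Sigma$ be the density of the increment $s_k\Sigma^{1/2}z_k$, and let $P_\Sigma$ be the Metropolis kernel with this proposal. The lemma holds for any law of $s_k$ and any positive density $\pi$.

**Lemma 2.1.** *Let $\tau_A\ge0$ be the hitting time of a Borel set $A$ by the chain with the fixed kernel $P_\Sigma$. For $N\ge2$ put $u_\Sigma(x)=\mathbb E_x\big[(\tfrac N{N+1})^{\tau_A}\big]$. If $q_\Sigma,q_{\Sigma'}\le\bar q$, then for every $x$,*

$$
|u_\Sigma(x)-u_{\Sigma'}(x)|\le C(d+\log N)\sqrt{\log\big(e+N\bar q/\pi(x)\big)}\;\operatorname{dist}(\Sigma,\Sigma').
$$

A step-by-step coupling would give a constant proportional to $N$ here.

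**Outline of the proofs.** The matrices $S_k=(k+1)\Sigma_k$ increase with $k$. Hence the total length of the path $(\Sigma_k)$ is controlled by $\log\det S_k$, and is only logarithmic in $N$. We then proceed in three steps.

1. A fixed reversible kernel is unlikely to raise $U$ by much within $N$ steps. Lemma 2.1 transfers this to AM on each short piece of the path, however long that piece lasts. So the data stay in a ball of radius $Q^C$.
2. If $\Sigma_k$ has a very small eigenvalue, the acceptance decisions barely depend on the corresponding direction. The chain diffuses freely in that direction, and $\log\det S_k$ grows faster than the first step allows.
3. Both bounds on $\Sigma_k$ are now available, and the Poincaré inequality gives mixing.

### 2.4 The Textbook Scale

The usual choice $s=2.38/\sqrt d$ [RGG97] is covered by Theorem 2.2, but with $d$ in the exponent. For smooth targets, a delay $k_0$ removes this dependence.

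**Theorem 2.3.** *Let Assumption 2.1 hold, and suppose that $U-\frac L2\|\cdot\|^2$ is concave for some $L>0$. Let the scales be fixed, and put*

$$
B=\operatorname{tr}\Sigma_0+\|x_0\|^2+d+5,\qquad T=(Q+1/s)^{C_3}e^{C_3Ls^2B}.
$$

*If $T\le k_0\le N/3$, then $\mathrm{Err}_N\le Q^{C_3}k_0/N$.*

**Remark 3.** If $\operatorname{tr}\Sigma_0+\|x_0\|^2=\mathcal O(d)$ and $s^2=\mathcal O(1/(Ld))$, the exponential factor is a constant. This includes the scale $2.38/\sqrt d$ for every Gaussian target, whatever its covariance.

## 3 Discussion

We have shown that Adaptive Metropolis converges without safeguards. With a suitable scale, its cost is governed by the conditioning of the target in the best affine coordinates, and only polylogarithmically by the degeneracy of the initial covariance.

The results have three limitations. The exponents are large, and we have not optimized them. For the fixed textbook scale with $k_0=0$, we prove convergence but not polynomial dependence on $d$. Finally, we do not cover heavy tails, restricted supports, or weights $\eta_k=k^{-\alpha}$ with $\alpha<1$, for which the path of $\Sigma_k$ no longer has logarithmic length.

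## Appendix A. Proofs for the Undelayed Algorithm

For a given $\Sigma$, write

$$
p(x,y)=q_\Sigma(y-x)\min\{1,\pi(y)/\pi(x)\},\qquad\alpha(x)=\int p(x,y)\,dy,\qquad\mathcal L=P_\Sigma-I .
$$

The measure $\mathsf c(dx,dy)=\pi(x)p(x,y)\,dx\,dy$ is symmetric. With $\mathsf dg=g(y)-g(x)$, put

$$
\mathcal E(g,g')=\tfrac12\int\mathsf dg\,\mathsf dg'\,d\mathsf c=-\pi(g\mathcal Lg'),\qquad\Gamma g(x)=\int p(x,y)(\mathsf dg)^2dy=(\mathcal Lg^2-2g\mathcal Lg)(x).
$$

If $q_\Sigma\le\bar q$, then

$$
p(x,y)\le\bar q\,\pi(y)/\pi(x). \tag{2}
$$

**Proof of Lemma 2.1.** Join $\Sigma$ to $\Sigma'$ by $\Sigma_t=\Sigma^{1/2}e^{tH}\Sigma^{1/2}$, where $H$ is symmetric, $\|H\|=1$ and $0\le t\le\operatorname{dist}(\Sigma,\Sigma')$. The supremum of $q_{\Sigma_t}$ is proportional to $(\det\Sigma_t)^{-1/2}$, which is monotone in $t$. It therefore stays below $\bar q$. We fix $t$, omit it from the notation, and denote derivatives in $t$ by dots.

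*Step 1: the derivative of the proposal.* Given the scale, the logarithmic derivative of the Gaussian density is $\frac12(z^\top Hz-\operatorname{tr}H)$, where $z$ is the standardized increment. Its absolute value is at most $\omega=(\|z\|^2+d)/2$. In particular,

$$
\|\dot q\|_{L^1}\le d. \tag{3}
$$

Put $\Lambda=4(d+\log 2N)$. Since $\mathbb Ee^{\omega/2}\le e^d$ and $\omega\le2e^{\omega/4}$, we have $\mathbb E[\omega1_{\omega>\Lambda}]\le1/N$. Splitting on the event $\omega\le\Lambda$ gives $\dot q=\xi q+\varepsilon$, where $\xi$ is even, $|\xi|\le\Lambda$ and $\|\varepsilon\|_{L^1}\le1/N$. Write $\dot{\mathcal L}=\mathcal L^\xi+\mathcal L^\varepsilon$ accordingly.

*Step 2: the derivative of $u$.* We have $0\le u\le1$, $u=1$ on $A$, and $u=N\mathcal Lu$ on $A^c$. For bounded $\varphi$, let $G\varphi$ be the bounded function $\rho$ that vanishes on $A$ and solves $\rho-N\mathcal L\rho=\varphi$ on $A^c$. Explicitly,

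$$
G=\frac1{N+1}\sum_{n\ge0}\Big(\frac N{N+1}\Big)^n(1_{A^c}P_\Sigma1_{A^c})^n\,1_{A^c}.
$$

Thus $G$ is sub-Markov and self-adjoint in $L^2(\pi)$.

The operator $\mathcal L$ is continuously differentiable in $t$ as an operator on bounded functions. Hence so is $u$, and $\dot u=G(N\dot{\mathcal L}u)$. Since $|N\mathcal L^\varepsilon u|\le1$, we obtain $|\dot u|\le1+|v|$, where $v=G(N\mathcal L^\xi u)$.

Fix $x\in A^c$. The equation for $v$ at $x$ reads

$$
(1+N\alpha(x))v(x)=N\int p(x,y)v(y)\,dy+N\mathcal L^\xi u(x).
$$

As $|\mathcal L^\xi u(x)|\le\Lambda\alpha(x)$, this gives

$$
|v(x)|\le\Lambda+|\pi(\varphi v)|,\qquad\varphi(y)=\frac{Np(x,y)1_{A^c}(y)}{(1+N\alpha(x))\pi(y)}.
$$

Here $\pi(\varphi)\le1$, and $0\le\varphi\le\Phi:=N\bar q/\pi(x)$ by (2). Let $\rho=G\varphi\in[0,\Phi]$. By symmetry,

$$
|\pi(\varphi v)|=N|\pi(\rho\mathcal L^\xi u)|\le\frac{\Lambda N}2\int|\mathsf d\rho|\,|\mathsf du|\,d\mathsf c. \tag{4}
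$$

*Step 3: two energy estimates.* Every bounded $g\ge0$ that vanishes on $A$ satisfies

$$
N\mathcal E(\rho,g)=\pi(\varphi g)-\pi(\rho g)\le\sup g. \tag{5}
$$

For a pair of points $(y,y')$, put $\bar\rho=1+\rho(y)+\rho(y')$. Then $(\mathsf d\rho)^2/\bar\rho\le\mathsf d\rho\;\mathsf d\log(1+\rho)$. So (5) with $g=\log(1+\rho)$ gives

$$
\frac N2\int\frac{(\mathsf d\rho)^2}{\bar\rho}\,d\mathsf c\le\log(1+\Phi). \tag{6}
$$

Next, $N\mathcal E(u,u)=N\pi((1-u)\mathcal Lu)=\pi(u(1-u))\le1$. On $A^c$ we have $\mathcal Lu\ge0$, and hence $\Gamma u\le\mathcal Lu^2$. So (5) with $g=1-u^2$ gives $N\pi(\rho\Gamma u)\le N\mathcal E(\rho,1-u^2)\le1$. Adding these two bounds,

$$
\frac N2\int\bar\rho\,(\mathsf du)^2\,d\mathsf c\le2. \tag{7}
$$

Apply Cauchy–Schwarz in (4), using (6) and (7). This yields $|\dot u(x)|\le1+\Lambda+\Lambda\sqrt{2\log(1+\Phi)}$. Integrating in $t$ completes the proof. ∎

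### A.1 Proof of Theorems 2.1 and 2.2

The lemmas below allow any $0\le k_0<N$, so that they also serve in Appendix B. Let $\mathcal F_k=\sigma(x_0,\dots,x_k)$.

In the jittered case we replace $s_k$ by $\max\{s_k,sN^{-4}\}$. This changes the run with probability at most $N^{-3}$, which affects none of the theorems. Since $\Sigma_k\succeq\Sigma_0/(N+1)$, for both kinds of scale we now have

$$
q_{\Sigma_k}\le e^{5Q^2}\qquad(k\le N). \tag{8}
$$

For $k\ge k_0$ put $S_k=(k+1)\Sigma_k$ and $\ell_k=\log\det S_k$. Then $S_{k+1}=S_k+\Delta_{k+1}\Delta_{k+1}^\top$, and so

$$
\operatorname{dist}(\Sigma_k,\Sigma_{k+1})\le\log\frac{k+2}{k+1}+\ell_{k+1}-\ell_k,\qquad\ell_{k+1}-\ell_k=\log\big(1+\Delta_{k+1}^\top S_k^{-1}\Delta_{k+1}\big). \tag{9}
$$

Set $\Delta_j=0$ for $j\le k_0$. The vector $m_k$ is the average of $x_0,\dots,x_k$, and the usual update formula for a sum of squares is

$$
\sum_{j=0}^k(x_j-m_k)(x_j-m_k)^\top=\sum_{j=1}^k\frac j{j+1}\Delta_j\Delta_j^\top. \tag{10}
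$$

Consequently, for $k\ge k_0$,

$$
\Sigma_k=\frac1{k+1}\sum_{j=0}^kx_jx_j^\top-m_km_k^\top+\frac1{k+1}\Big[(k_0+1)\Sigma_0+\sum_{j=1}^k\frac{\Delta_j\Delta_j^\top}{j+1}\Big]. \tag{11}
$$

We state six lemmas and defer their proofs to Section A.2.

**Lemma A.1 (Tails).** *We have $\pi(\|x\|^2)\le d$, $\pi(e^{\|x\|})\le3e^{\sqrt d}$ and $\Sigma_*\succeq Q^{-C}I$. For all $x\in\mathbb R^d$ and $b\in\mathbb R$,*

$$
\tfrac12\|x\|-CQ^2\le U(x)\le(Q+\|x\|)^C,\qquad\pi(U\ge b)\le e^{-b}\big(3(Q+|b|)\big)^d .
$$

**Lemma A.2 (Freezing the kernel).** *Let $k\ge k_0$, $n\ge1$ and $\delta>0$. Given $\mathcal F_k$, the path $(x_{k+j})_{j\le n}$ can be coupled with a chain with kernel $P_{\Sigma_k}$ started at $x_k$, so that the following holds outside an event of probability at most $nd\delta$. Either the two paths coincide, or $\operatorname{dist}(\Sigma_k,\Sigma_{k+j})>\delta$ for some $j<n$.*

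**Lemma A.3 (Stability).** *There is a deterministic $R\in[Q^3,Q^C]$ with*

$$
\mathbb P\Big(\max_{k\le N}\|x_k\|>R\Big)\le2N^{-3}.
$$

*If $k_0\le k\le N$ and $\max_{j\le k}\|x_j\|\le R$, then $\|\Sigma_k\|\le4R^2$ and $\ell_k-\ell_{k_0}\le R$.*

Let $r\ge R+1$ be a sufficiently large fixed power of $Q$, specified in the proof of Lemma A.5. The remaining lemmas assume that numbers $a,h\in(0,1]$ and $B>0$ satisfy

$$
\mathbb P\big(s_k\ge h\text{ and the proposal }x+s_k\Sigma^{1/2}z_k\text{ is accepted from }x\big)\ge a \tag{12}
$$

whenever $\|x\|\le r$, $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le B$. The radius $r$ does not depend on $a$, $h$ or $B$.

Call a deterministic quantity *polynomial* if it is at most $(Q/(ah))^C$. Define

$$
\zeta_0=\min\{k:\|x_k\|>R\text{ or }\operatorname{tr}\Sigma_k>B\}.
$$

**Lemma A.4 (No collapse).** *There are $\lambda\in(0,1]$ and an integer $n_1$, with $1/\lambda$ and $n_1$ polynomial, such that for $n_0=\max\{n_1,\lceil(1+R^{-2})k_0\rceil\}$,*

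$$
\mathbb P\big(\exists n\in[n_0,N]:\ n<\zeta_0,\ \lambda_{\min}(\Sigma_n)<\lambda\big)\le N^{-3}.
$$

**Lemma A.5 (Mixing of a fixed kernel).** *There is a polynomial integer $t$ with the following property. If $N\ge1/(ah^2\lambda)$, then $\|P_\Sigma^t(x,\cdot)-\pi\|_{TV}\le N^{-3}$ whenever $\|x\|\le R$, $\Sigma\succeq\lambda I$, $\operatorname{tr}\Sigma\le B$ and $q_\Sigma\le e^{5Q^2}$.*

Put

$$
\zeta=\zeta_0\wedge\min\{k\ge n_0:\lambda_{\min}(\Sigma_k)<\lambda\},\qquad T_1=n_1+\frac{6dR^2t^3}\lambda+\frac1{ah^2\lambda}.
$$

The quantity $T_1$ is polynomial.

**Lemma A.6 (Averaging).** *Let $N\ge\max\{T_1,n_0+t\}$.*

*(a) For $n_0+t\le k\le N$ and measurable $g:\mathbb R^d\to[0,1]$,*

$$
\mathbb E[g(x_k)1_{\zeta\ge k}\mid\mathcal F_{k-t}]\le\pi(g)+T_1/k .
$$

*(b) If $\mathbb P(\zeta\le N)\le4N^{-3}$, then $\mathrm{Err}_N\le Q^C(T_1+k_0)/N$.*

**Proof of Theorem 2.1.** Take $B=4dR^2$ and

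$$
h_0=\frac1{2\sqrt B\,Q(2+r)^\gamma}\ge Q^{-C_1}.
$$

If $\operatorname{tr}\Sigma\le B$, then $\|\Sigma^{1/2}z_k\|\le2\sqrt B$ with probability at least $3/4$. On this event, a proposal from $\|x\|\le r$ with scale at most $h_0$ has length at most one and changes $U$ by at most one. Such scales therefore have acceptance probability at least $3/(4e)\ge1/4$.

In case (b), condition (12) holds with $h=s$ and $a=1/4$. In case (a), use the scales in $[h,2h]$, with $h=\min\{s,h_0\}/2$ and $a=h/(4s)$.

Since $\mathrm{Err}_N\le6$, we may assume $N\ge T_1$. Then $N\ge1/a$, so in case (a) the truncation at $sN^{-4}$ does not affect the scales in $[h,2h]$. Also $n_0+t=n_1+t\le N$.

By Lemma A.3, the trace cannot exceed $B$ before the data leave the ball of radius $R$. Lemmas A.3 and A.4 thus give $\mathbb P(\zeta\le N)\le3N^{-3}$, and Lemma A.6(b) finishes the proof. ∎

**Proof of Theorem 2.2.** For the error bound, only a fixed scale $s>h_0$ remains. The density of $\mathcal N(0,s^2I)$ is at least $(h_0/s)^d$ times that of $\mathcal N(0,h_0^2I)$. Hence (12) holds with $h=h_0$ and $a=(h_0/s)^d/4$, and the preceding proof applies.

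Now fix the target and the inputs, and let $N\to\infty$. Both $R=R_N$ and $N\,\mathrm{Err}_N$ are bounded by powers of $\log N$, and $R_N\to\infty$. By Lemma A.3 and Borel–Cantelli, almost surely $\max_{k\le N}\|x_k\|\le R_N$ for all large $N$.

The function $g_N=g1_{\|x\|\le R_N}$ is bounded by a power of $\log N$. The mean squared errors of its averages are therefore summable along $N=j^2$. Since $\pi(g_N)\to\pi(g)$, the averages of $g$ converge almost surely along the squares. Between consecutive squares they change by at most $\operatorname{polylog}(j)/j$, so the whole sequence converges.

Apply this to the entries of $x$ and $xx^\top$. By (11), $m_N\to m_*$ and $\Sigma_N\to\Sigma_*$. ∎

### A.2 Proofs of the Lemmas

**Proof of Lemma A.1.** We use [BL97, Proposition 4.1]: under Assumption 2.1(a), every 1-Lipschitz $g$ satisfies $\pi(e^{g-\pi(g)})\le3$. The Poincaré inequality applied to the coordinates gives $\pi(\|x\|^2)\le d$. Hence $\pi(e^{\|x\|})\le3e^{\sqrt d}$.

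On the ball of radius $\varrho=1/(Q(2+\|x\|)^\gamma)$ around $x$, the function $U$ differs from $U(x)$ by at most one. That ball has volume at least $(\varrho/\sqrt d)^d$. Therefore

$$
3e^{\sqrt d}\ge e^{\|x\|-2-U(x)}(\varrho/\sqrt d)^d,
$$

which gives the lower bound on $U$.

The centered ball of radius $2\sqrt d$ has mass at least $3/4$ and volume at most $(4\sqrt d)^d$. It therefore contains a point where $U\le CQ^2$. Assumption 2.1(b) then gives the upper bound on $U$.

For any $\varrho'>0$ we have $\pi(U\ge b)\le e^{-b}(2\varrho')^d+3e^{\sqrt d-\varrho'}$. Taking $\varrho'=|b|+\sqrt d+2$ gives the tail bound.

Finally, for a unit vector $v$, integration by parts and Cauchy–Schwarz give

$$
1=\pi(\langle v,x\rangle\langle v,\nabla U\rangle)^2\le v^\top\Sigma_*v\;\pi(\|\nabla U\|^2)\le Q^C\,v^\top\Sigma_*v .\qquad∎
$$

**Proof of Lemma A.2.** By (3), $\|P_\Sigma(x,\cdot)-P_{\Sigma'}(x,\cdot)\|_{TV}\le d\operatorname{dist}(\Sigma,\Sigma')$. Couple the two transitions maximally at each step while the paths agree, and take a union bound. ∎

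**Proof of Lemma A.3.** For a parameter $M\ge\max\{Q^3,2U(x_0)\}$ and a large constant $C_0$, set

$$
R=C_0M,\qquad J=C_0Q^2\log M,\qquad\Xi=C_0Q\sqrt M,\qquad n=\lfloor M/(4J)\rfloor .
$$

After fixing $C_0$, take $M$ to be a large enough power of $Q$ that $n\ge400\,\Xi J$. This is possible because $\Xi J^2=C_0^3Q^5\sqrt M\log^2M$. In particular $J\le M$ and $n\ge9Q$.

*Step 1: the length of the path.* By Lemma A.1, $U(x)\le M$ implies $\|x\|\le R$. If $\max_{j\le k}\|x_j\|\le R$, then $\|\Delta_j\|\le2R$ for $j\le k$, and so $\|\Sigma_k\|\le4R^2$. By (9),

$$
\sum_{j=k_0}^{k-1}\operatorname{dist}(\Sigma_j,\Sigma_{j+1})\le\log(N+1)+\ell_k-\ell_{k_0}\le\log(N+1)+d\log\big(4R^2(N+1)\|\Sigma_0^{-1}\|\big)\le J. \tag{13}
$$

This proves the second assertion.

*Step 2: epochs.* The first epoch starts at time $k_0$. For an epoch starting at time $\sigma$, put $A=\{U\ge U(x_\sigma)+J\}$. The epoch ends at the first time $\sigma'>\sigma$ at which one of the following occurs:

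1. $x_{\sigma'}\in A$, in which case we call the epoch a *climb*;
2. $\sum_{j=\sigma}^{\sigma'-1}\operatorname{dist}(\Sigma_j,\Sigma_{j+1})>1/(100\,\Xi)$;
3. $\sigma'=N$.

The next epoch starts at $\sigma'$, provided $\sigma'<N$ and $U(x_{\sigma'})\le M$.

*Step 3: a climb has conditional probability at most $1/10$.* Condition on $\mathcal F_\sigma$. Let $u_\Sigma$ be as in Lemma 2.1 for the set $A$, and write $\beta=N/(N+1)$.

Decompose according to the first accepted move, and use (2), (8) and the invariance of $\pi$. This gives $P_{\Sigma_\sigma}^j(x_\sigma,A)\le je^{5Q^2}\pi(A)/\pi(x_\sigma)$. Since $\sum_jj\beta^j=N(N+1)$, Lemma A.1 yields

$$
u_{\Sigma_\sigma}(x_\sigma)\le N(N+1)e^{5Q^2}(CM)^de^{-J}\le1/100 .
$$

Put $Y_k=\beta^{k-\sigma}u_{\Sigma_{k-1}}(x_k)$ for $k>\sigma$. Off $A$ we have $u_\Sigma=\beta P_\Sigma u_\Sigma$, so $\mathbb E[Y_{\sigma+1}\mid\mathcal F_\sigma]\le1/100$. For $\sigma<k<\sigma'$ we have $x_k\notin A$ and $U(x_k)\le2M$. Lemma 2.1 then gives

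$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]=\beta^{k-\sigma}u_{\Sigma_k}(x_k)\le Y_k+\Xi\operatorname{dist}(\Sigma_{k-1},\Sigma_k).
$$

By rule 2, the last terms sum to at most $1/100$ over $\sigma<k<\sigma'$. Optional stopping gives $\mathbb E[Y_{\sigma'}\mid\mathcal F_\sigma]\le2/100$. On a climb, $Y_{\sigma'}\ge\beta^N\ge1/e$. This proves the claim.

*Step 4: counting epochs.* By Step 3, the probability that at least $n/2$ of the first $n$ epochs are climbs is at most $2^n10^{-n/2}\le e^{-n/3}\le N^{-3}$. With probability at least $1-N^{-3}$, all the $\upsilon_k$ exceed $N^{-4}$, and then no step raises $U$ by more than $4\log N\le J$. Exclude both exceptional events.

Each epoch now raises $U$ by at most $2J$. So $U\le M$ throughout the first $n$ epochs. By (13), at most $100\,\Xi J\le n/4$ of them end by rule 2, and fewer than $n/2$ are climbs. Time $N$ is therefore reached within $n$ epochs, and $\|x_k\|\le R$ for all $k\le N$. ∎

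**Proof of Lemma A.4.** Let $w=2\lceil CR^3/(ah^2)\rceil$ with $C$ large. Put $n_1=800dw^3$ and $\lambda=w^{-C'}$, where $C'$ is chosen in Step 1.

*Step 1: a fixed kernel spreads in a thin direction.* Suppose that $\|x\|\le R$, $\|\Sigma\|\le4R^2$ and $\operatorname{tr}\Sigma\le B$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\mu\le2\lambda$. Let $(x'_j)_{j\le2w}$ be the chain with kernel $P_\Sigma$ started at $x$. We claim that, with probability at least $0.96$, this chain either leaves the ball of radius $R$ or satisfies

$$
\min_{y\in\mathbb R}\sum_{j=1}^{2w}(v^\top x'_j-y)^2\ge c\mu ah^2w^2. \tag{14}
$$

Write $z_j=g_jv+z_j^\perp$ with $z_j^\perp\perp v$. Let $\tilde x$ be the Metropolis chain started at $x$ and driven by $(s_j,z_j^\perp,\upsilon_j)$, and let $I_j$ be its acceptance indicators. These variables are independent of the standard Gaussians $(g_j)$, and $v^\top\tilde x_j$ is constant. While the two chains make the same acceptance decisions,

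$$
x'_j=\tilde x_j+b_jv,\qquad b_j=\sqrt\mu\sum_{i\le j}I_is_ig_i .
$$

We exclude four events, each of probability at most $1/100$.

- *Some $\|z_j\|^2$ exceeds $200dw$.* This has probability at most $1/100$ by Markov's inequality.

- *The decisions differ before that happens.* Until the first difference, all current and proposed points have norm at most $w^C$, and corresponding points of the two chains are within $w^C\sqrt\lambda$ of each other. The map $y\mapsto\min\{1,e^y\}$ is 1-Lipschitz. By Assumption 2.1(b), the acceptance probabilities at each step thus differ by at most $w^C\sqrt\lambda$, with $C$ independent of $C'$. Choose $C'$ so that these differences sum to at most $1/100$ and so that $|b_j|\le1$.

- *The chain $\tilde x$ stays in the ball of radius $R+1$, but one of the four consecutive blocks of $w/2$ steps has fewer than $aw/4$ accepted moves with $s_i\ge h$.* Apply (12) to $\Sigma-\mu vv^\top$, and count every step taken from outside that ball as a success. Chernoff's bound gives probability at most $4e^{-aw/16}\le1/100$.

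- *All four blocks have at least $aw/4$ such moves, but $(b_{j+w}-b_j)^2<\mu ah^2w/400^2$ for more than half of the $j\in\{1,\dots,w\}$.* Each interval $(j,j+w]$ contains a block. Given the variables driving $\tilde x$, the difference $b_{j+w}-b_j$ is thus a centered Gaussian of variance at least $\mu ah^2w/4$. Each of these inequalities has probability at most $1/200$, and Markov's inequality applies.

Outside these events, if $\tilde x$ leaves the ball of radius $R+1$, then $x'$ leaves the ball of radius $R$. Otherwise (14) holds, because its left side is at least $\frac12\sum_{j=1}^w(b_{j+w}-b_j)^2$.

*Step 2: one window of the algorithm.* Suppose $k\ge\max\{k_0,400dw^3\}$, $k<\zeta_0$ and $\mu=\lambda_{\min}(\Sigma_k)\le2\lambda$. We claim that, with conditional probability at least $0.9$,

$$
\zeta_0\le k+2w\qquad\text{or}\qquad\ell_{k+2w}-\ell_k\ge cah^2w^2/k. \tag{15}
$$

Apply Lemma A.2 with $n=2w$ and $\delta=1/(200dw)$. Its exceptional event has probability at most $1/100$. If the distance from $\Sigma_k$ exceeds $\delta$ during the window, then (9) gives

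$$
\ell_{k+2w}-\ell_k\ge\delta-2w/k\ge w^2/k .
$$

Otherwise the algorithm follows the fixed kernel, and Step 1 applies. Suppose (14) holds. The centered sum of squares of a union of two samples is at least the sum of their centered sums of squares. So (10) gives $v^\top(S_{k+2w}-S_k)v\ge c\mu ah^2w^2$. Since $S_{k+2w}\succeq S_k$ and $v^\top S_kv=(k+1)\mu$,

$$
\ell_{k+2w}-\ell_k\ge\log\frac{v^\top S_{k+2w}v}{v^\top S_kv}\ge\log\Big(1+\frac{cah^2w^2}{k+1}\Big).
$$

This proves (15).

*Step 3: many windows.* Fix $n\in[n_0,N]$. The interval $[n/(1+R^{-2}),n]$ contains $n'\ge n/(5R^2w)$ consecutive windows of length $2w$. Call a window *bad* if the hypotheses of Step 2 hold at its start but (15) fails. At least half of the windows are bad with probability at most $2^{n'}10^{-n'/2}\le N^{-4}$.

Suppose that $n<\zeta_0$ and $\lambda_{\min}(\Sigma_n)<\lambda$. Monotonicity of $S_k$ gives $\Sigma_k\preceq2\Sigma_n$ on this interval, so every window satisfies the hypotheses of Step 2. If fewer than half of them are bad, then

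$$
\ell_n-\ell_{k_0}\ge\frac{n'}2\cdot\frac{cah^2w^2}n\ge\frac{cah^2w}{10R^2}>R .
$$

This contradicts Lemma A.3. A union bound over $n$ completes the proof. ∎

**Proof of Lemma A.5.** By (12), $\alpha(x)\ge a\ge1/N$. By (2) and Lemma A.1, the position after the first accepted move has a density $g_0\le e^{M'}$ with respect to $\pi$. Here $M'\ge Q$ is a fixed power of $Q$ that does not depend on $r$.

*Step 1: a weak Poincaré inequality.* Let $p^*\le p$ be the part of $p$ that comes from scales at least $h$. For bounded $g$, put $F_g(y)=\int p^*(y,y')g(y')\,dy'$. This function is locally Lipschitz. Differentiate the Gaussian factor and the acceptance factor, and apply Cauchy–Schwarz. Reading $\|\nabla\cdot\|$ as the local Lipschitz constant, we get

$$
\|\nabla F_g(y)\|\le K(y)\sqrt{F_{g^2}(y)},\qquad K(y)=\frac{\sqrt d}{h\sqrt\lambda}+\kappa(1+\|y\|)^\gamma. \tag{16}
$$

Let $0\le g\le e^{M'}$ and $\bar g=F_g/\max\{F_1,a\}$. If $\|y\|<r$, then $F_1\ge a$ near $y$, so $\bar g(y)$ is the mean of $g$ under the normalized measure $p^*(y,\cdot)$. Jensen's inequality, and (16) applied to $g-\bar g(y)$, give

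$$
|g(y)-\bar g(y)|^2\le\Gamma g(y)/a,\qquad\|\nabla\bar g(y)\|^2\le K(y)^2\,\Gamma g(y)/a^2 .
$$

For every $y$ we also have $|g-\bar g|\le e^{M'}$ and $\|\nabla\bar g\|\le2Ke^{M'}/a$.

Now use $\operatorname{Var}_\pi(g)\le2\pi(\|\nabla\bar g\|^2)+2\pi((g-\bar g)^2)$ and $\pi(\Gamma g)=2\mathcal E(g,g)$. With $\tau=8a^{-2}\max_{\|y\|\le r}K(y)^2$, we obtain

$$
\operatorname{Var}_\pi(g)\le\tau\,\mathcal E(g,g)+10a^{-2}e^{2M'}\pi\big(K^21_{\|y\|\ge r}\big).
$$

Since $1/(ah^2\lambda)\le N\le e^Q$, Lemma A.1 bounds the last term by $e^{2M'+CQ-r/2}$. We choose $r$ to be a power of $Q$ that makes this at most $N^{-8}$. This choice does not involve $a$, $h$ or $B$.

*Step 2: decay of the variance.* The operator $P_\Sigma$ is positive semidefinite on $L^2(\pi)$, as observed in [Bax05]. Indeed, $q_\Sigma$ is a positive definite function, and

$$
\min\{\pi(y),\pi(y')\}=\int_0^\infty1_{\pi(y)>b}\,1_{\pi(y')>b}\,db .
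$$

Hence $\operatorname{Var}_\pi(P_\Sigma g)\le\operatorname{Var}_\pi(g)-\mathcal E(g,g)$.

The density $j$ steps after the first accepted move is $P_\Sigma^jg_0\in[0,e^{M'}]$. By Step 1, its variance is at most $e^{2M'-j/\tau}+N^{-8}$. Take $t=2\lceil C\tau M'\rceil$. The first accepted move occurs within $t/2$ steps, except with probability $e^{-at/2}\le N^{-4}$. The total variation distance at time $t$ is therefore at most $2N^{-4}\le N^{-3}$. ∎

**Proof of Lemma A.6.** (a) The left side vanishes unless $k-t<\zeta$. On $\{\zeta\ge k\}$, inequality (9) gives

$$
\operatorname{dist}(\Sigma_{k-t},\Sigma_j)\le\delta:=\frac{5R^2t}{\lambda(k-t+1)}\qquad(k-t\le j<k).
$$

By Lemmas A.2 and A.5, the left side is at most $\pi(g)+N^{-3}+td\delta$. The claim follows from $k\le t(k-t+1)$.

(b) For $n_0+t\le k\le N$, let $e_k=\|\mathrm{Law}(x_k\mid\mathcal F_{k-t})-\pi\|_{TV}$. By (a), $e_k\le T_1/k+\mathbb P(\zeta\le N\mid\mathcal F_{k-t})$. Thus $\mathbb Ee_k\le2T_1/k$, and taking $k=N$ bounds the total variation term of $\mathrm{Err}_N$.

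Let $\|g\|\le1$ and $\hat g=g-\pi(g)$. For such $k$ and $j\le k-t$,

$$
|\mathbb E\langle\hat g(x_j),\hat g(x_k)\rangle|\le4\,\mathbb Ee_k\le8T_1/k .
$$

Each pair with $|j-k|<t$ contributes at most $4$. Treating the first $n_0+t$ terms separately, we obtain

$$
\mathbb E\Big\|\sum_{k=0}^N\hat g(x_k)\Big\|^2\le C(n_0+t)^2+C(t+T_1)N\le C(T_1+k_0)N .
$$

This bounds the last term of $\mathrm{Err}_N$.

For the first term, apply this bound to $R^{-1}x1_{\|x\|\le R}$ and $R^{-2}xx^\top1_{\|x\|\le R}$. By Lemma A.1, truncation changes the first two moments of $\pi$ by at most $3R^2e^{\sqrt d-R}\le1/N$. On $\{\zeta>N\}$ it does not change the empirical moments. On that event we also have $\|m_Nm_N^\top\|_F\le R\|m_N\|$, and the last term of (11) has Frobenius norm at most $Q^C(k_0+1)/N$. Since $m_*=0$ and $\Sigma_*\succeq Q^{-C}I$, the bound on $\mathbb E\min\{1,V(\theta_N)\}$ follows. ∎

## Appendix B. Proof for the Textbook Scale

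**Proof of Theorem 2.3.** We first verify (12) for the stated $B$, using a symmetry argument as in [ALPW24]. Concavity of $U-\frac L2\|\cdot\|^2$ gives

$$
\min\{U(x+y),U(x-y)\}\le U(x)+L\|y\|^2/2 .
$$

The increment $y=s\Sigma^{1/2}z$ is symmetric. By Jensen's inequality, the acceptance probability is therefore at least $\frac12\mathbb Ee^{-L\|y\|^2/2}\ge\frac12e^{-Ls^2B/2}$. So (12) holds with $a=\frac12e^{-Ls^2B/2}$ and $h=\min\{s,1\}$.

Choose $C_3$ so that $T\ge20QR^4T_1$. Then $n_0=\lceil(1+R^{-2})k_0\rceil$ and $\max\{T_1,n_0+t\}\le3k_0\le N$. By Lemma A.6(b), it suffices to show that $\mathbb P(\zeta\le N)\le4N^{-3}$.

For $n_0+t\le j\le N$, put $Y_j=\min\{\|x_j\|,R\}^2\,1_{\zeta\ge j}$. Lemmas A.1 and A.6(a) give

$$
\mathbb E[Y_j\mid\mathcal F_{j-t}]\le d+R^2T_1/k_0\le d+1 .
$$

Apply the Azuma–Hoeffding inequality on each residue class modulo $t$. For $k_0<n\le N$,

$$
\mathbb P\Big(\sum_{j=n_0+t}^nY_j>(d+2)n\Big)\le t\exp\Big(-\frac n{4tR^4}\Big)\le N^{-4}.
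$$

Exclude these events and the exceptional events of Lemmas A.3 and A.4. Their total probability is at most $4N^{-3}$.

If now $\zeta=n\le N$, the only possible cause is $\operatorname{tr}\Sigma_n>B$, and $n>k_0$. However, (11) gives

$$
\operatorname{tr}\Sigma_n\le\operatorname{tr}\Sigma_0+\frac{4R^2\log(N+1)}{n+1}+\frac1{n+1}\sum_{j=0}^n\|x_j\|^2 .
$$

The middle term is at most $1$. In the last term:

- the indices $j\le k_0$ contribute at most $\|x_0\|^2$;
- the indices $k_0<j<n_0+t$ contribute at most $1+(t+1)R^2/k_0\le2$;
- the remaining indices contribute at most $d+2$.

Hence $\operatorname{tr}\Sigma_n\le B$, a contradiction. Thus $\zeta>N$. ∎

## References

[ALPW24] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.

[AM06] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16, 2006.

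[AMP05] C. Andrieu, É. Moulines and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44, 2005.

[Bax05] P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 2005.

[BBCG08] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.

[BCE+22] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

[BL97] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107, 1997.

[FJK+14] G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz. Efficiency of the Wang–Landau algorithm: a simple test case. arXiv:1310.6550.

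[HL25] M. Hird and S. Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. *J. Mach. Learn. Res.* 26, 2025.

[HST01] H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli* 7, 2001.

[LLZ26] J. Li, Y. Luo and X. Zhang. Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.

[LMR+24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[LW82] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

[RBG22] A. Roy, K. Balasubramanian and S. Ghadimi. Constrained stochastic nonconvex optimization with state-dependent Markov data. *NeurIPS*, 2022.

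[RGG97] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7, 1997.

[RR07] G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44, 2007.

[RT96] G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83, 1996.

[RW01] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.

[SBM26] R. Singh, V. S. Borkar and É. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

[SV10] E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.* 20, 2010.

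[Vih11] M. Vihola. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.* 16, 2011.
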